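# Optimal cooling for vertex covering on finitely connected random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close Glauber dynamics with a cooling schedule can come to a minimum vertex cover of a Poissonian random graph with mean degree $c\le e$. The dynamics starts from independent random spins, and the cover size enters the energy with a weight $\lambda\in(0,1)$. The schedule may depend on the graph and may reheat, but it is fixed before the run. We prove that after $\tau$ sweeps every such schedule leaves an excess cover density of at least $\tau^{-\gamma s(c)-o(1)}$, where $\gamma=\max(\lambda,\frac12)$ and $s(c)$ is the tail exponent of a ratio of ground state degeneracies. For $2\le c<e$ a single temperature followed by a quench attains this exponent, which is therefore the optimal one. The exponent vanishes linearly as $c\uparrow e$. At $c=e$ no such schedule achieves any power law, and none finds a minimum cover in polynomial time.

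## 1. Introduction

The statics of the vertex cover problem on random graphs of mean degree $c<e$ is well understood. The replica-symmetric prediction of Weigt and Hartmann [1] is exact, because leaf removal reduces the graph to a negligible core [2, 3]. Much less is known about physical dynamics on the same instances.

Mozeika and Coolen [4] applied dynamical replica theory to Glauber dynamics with stepwise cooling. In both their theory and their simulations the final cover was slightly too large, even for $c<e$. They suggested that the equilibration time diverges with the system size, and they left the optimization of the schedule open. We ask how much of this gap a better schedule can remove.

For a fixed finite landscape, the optimal decay of the error under cooling is set by ratios of energy gaps to energy barriers [5, 6]. These results do not survive the thermodynamic limit, since their constants depend on the system. For random graphs of large degree, there are slow-mixing results from unfavourable starting states [7] and limits on all local algorithms [8]. Rapid mixing is known at bounded fugacity [9, 10], where the cover is not close to minimal. For $c<1$ an iterated local search finds an optimum in polynomial time [11].

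The closest work is that of Chen, Mikulincer, Reichman and Wein [12]. They constructed trees on which every non-adaptive schedule is exponentially slow: a root is blocked by many independent paths of length two. We borrow this blocking argument. However, their tree needs a root of degree of order $\ln\tau$ to survive for a time $\tau$. Its density in a random graph is then smaller than every power of $\tau$, so it gives no bound on a decay exponent.

Here we identify the traps that do set the exponent. They are entropic, and their abundance is governed by the distributional equation that also describes the marginals of random 2-SAT [13]. We prove that no schedule empties them. For $2\le c<e$ we also prove that no other mechanism gives a slower power law. To our knowledge, neither the optimal exponent nor its vanishing at $c=e$ has been obtained before.

Section 2 states the results and section 3 computes the tail exponent. The lower bound is proved in section 4 and the upper bound in section 5. Three technical estimates are placed in appendices.

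## 2. Model definitions and main results

Let $G$ have $N$ vertices, with each edge present independently with probability $c/N$. We call vertex $i$ *occupied* ($\eta_i=1$) if it is uncovered, and *vacant* ($\eta_i=0$) if it is covered. The Hamiltonian is

$$H(\eta)=\sum_{ij\in G}\eta_i\eta_j-\lambda\sum_i\eta_i,\qquad 0<\lambda<1. \tag{1}$$

Its ground states are the maximum independent sets, whose size we denote by $\alpha(G)$.

Each vertex carries a Poisson clock of rate one, and each ring carries a uniform mark in $[0,1]$. At a ring, a vertex with $n_i$ occupied neighbours becomes occupied if the mark is below $1/(1+e^{\beta(t)(n_i-\lambda)})$, and vacant otherwise. The initial values are independent Bernoulli variables with a fixed mean in $(0,1)$. The simulations of [4] have $\lambda=0.99$, and our $\beta$ is twice their inverse temperature.

A *schedule* is any measurable function $\beta:[0,\tau]\to[0,\infty]$. It may depend on $G$ and $\tau$, but not on the initial state or the clocks.

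Let $x$ be the covered fraction and $E$ the number of uncovered edges per vertex. We measure performance by the *residual*

$$r(\eta)=x+E-\Big(1-\frac{\alpha(G)}N\Big)=\frac1N\Big(\alpha(G)-\sum_i\eta_i+\sum_{ij\in G}\eta_i\eta_j\Big). \tag{2}$$

This is the excess cover density when each uncovered edge is repaired at unit cost. If $G[\eta]$ is the subgraph of occupied vertices, then $Nr\ge\alpha(G)-\alpha(G[\eta])\ge0$.

Define $W,m,b,\gamma$ by

$$We^W=c,\qquad m=W^2,\qquad b=\min(\lambda,1-\lambda),\qquad \gamma=\frac{\lambda}{\lambda+b}=\max(\lambda,\tfrac12).$$

Thus $m<1$ for $c<e$, and $m=1$ at $c=e$. We use the known result [2, 3] that, for $c<e$,

$$\mathbb E\,\alpha(G)/N\to(2W+W^2)/2c. \tag{3}$$

In section 3 we construct, for each $c\le e$, a ratio $X\ge1$ of ground state degeneracies on the Poisson tree. For $c<e$ it satisfies

$$X\overset{d}{=}\prod_{i=1}^{{\rm Poisson}(m)}\big(1+X_i/X_i'\big), \tag{4}$$

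with independent copies of $X$ on the right. We put $s(c)=\sup\{s\ge0:\mathbb EX^s<\infty\}$.

**Theorem 1.** *Let $0<c\le e$ and $\kappa>\gamma s(c)$. There is a constant $\tau_0$ such that, for any sequence $\tau=\tau(N)\in[\tau_0,N^{1/\kappa}]$, the graph has the following property with probability tending to one. For every schedule, with probability $1-o(1)$ uniformly in the schedule,*
$$r(\eta_t)\ge\tau^{-\kappa}\qquad\text{for all }t\le\tau .$$

**Theorem 2.** *Let $0<c<e$ and $\kappa<\gamma\min(s(c),\frac12)$. Run the dynamics at $\beta=\ln\tau/(\lambda+b)$ until a uniformly random time in $[0,\tau]$, and at $\beta=\infty$ afterwards. For all sufficiently large $\tau$,*
$$\limsup_{N\to\infty}\mathbb E\,r(\eta_\tau)\le\tau^{-\kappa}.$$

**Proposition 3.** *Let $0<c\le e$ and $D=(m-1-\ln m)/m$. Then*
$$\min(1,\sqrt D)\le s(c)\le e^m\sqrt D/\ln2 . \tag{5}$$
*In particular $s(e)=0$, and $s(c)$ is of exact order $e-c$ as $c\uparrow e$. For $c\ge2$ we have $s(c)\le\frac12$.*

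*For $c<e$, let $R$ be the ratio of two independent copies of $X$. Then $s(c)$ is the unique positive solution of*
$$A(s):=\mathbb E\Big[\big((1+R)^s-1\big)\big(1-(1+1/R)^{-s}\big)\Big]=D, \tag{6}$$
*and $m\,\mathbb ER^s<1$ for $0\le s<s(c)$.*

Together these statements give the optimal annealing law:

$$\limsup_{N\to\infty}\ \mathbb E\inf_{\rm schedules}\mathbb E\big[r(\eta_\tau)\,\big|\,G\big]=\tau^{-\gamma s(c)+o(1)}\qquad(2\le c\le e,\ \tau\to\infty). \tag{7}$$

At $c=e$ the upper bound in (7) is trivial. Theorem 1 also shows that visiting a minimum cover takes at least $N^{1/(\gamma s(c))-o(1)}$ sweeps for $c<e$, and superpolynomially many at $c=e$.

Below, $C$ denotes positive constants that do not depend on $N$, $\tau$ or the schedule.

## 3. Cavity analysis of the ground state entropy

### 3.1. Strong vertices

In a rooted tree, a *certificate* for a vertex $a$ is a finite subtree descending from $a$ with the following property. Vertices at even distance from $a$ keep all their children, and vertices at odd distance keep exactly one. We call $a$ *strong* if it has a certificate. Thus $a$ is strong exactly when each of its children has a strong child. Induction on the height of a certificate shows that a strong vertex has no strong child.

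The vertices of a certificate other than $a$ are perfectly matched, odd with even. An independent set that misses $a$ therefore gains a vertex if its part in the certificate is replaced by all the even vertices. We call this an *exchange*. It preserves independence provided every further edge at an even vertex leads to a vacant vertex outside the certificate.

In the Galton–Watson tree with Poisson($c$) offspring, the probability $p$ that the root is strong solves $p=\exp(-ce^{-cp})$. The right-hand side has derivative at most $c/e$, with equality at no more than one point. For $c\le e$ the solution is therefore unique, and equals $W/c$. The root has a strong child with probability $1-e^{-W}=1-p$. So almost surely every vertex either is strong or has a strong child, as in any finite tree.

A *random strong tree* is the Galton–Watson tree conditioned on having a strong root. A child $y$ of its root has *class 1* if $y$ has exactly one strong child $y'$, and *class 2* otherwise. The two classes form independent Poisson processes, and class 1 has mean $cWe^{-W}=m$. For $y$ of class 1, cutting the edge $yy'$ splits the subtree of $y$ into two independent random strong trees: $T'_y$, rooted at $y'$, and $T''_y$, rooted at $y$.

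For a finite tree $T$ with strong root $a$, define

$$X(T)=\frac{\#\{\text{maximum independent sets of }T-a\}}{\#\{\text{maximum independent sets of }T\}}.$$

By exchange, $a$ belongs to every maximum independent set of $T$. A class 2 child belongs to no maximum independent set of its own subtree. For a class 1 child the odds of belonging to one are $X(T_y')/X(T_y'')$. Hence

$$X(T)=\prod_{y\text{ of class }1}\big(1+X(T'_y)/X(T''_y)\big). \tag{8}$$

At finite $\beta$, with $z=e^{\beta\lambda}$, the Gibbs odds $\omega(T)$ of an occupied root obey

$$\omega(T)=z\prod_{y}\frac{1+e^{-\beta}\omega(T_y)}{1+\omega(T_y)},\qquad X(T)=\lim_{\beta\to\infty}\frac z{\omega(T)}, \tag{9}$$

where $T_y$ is the subtree of the child $y$. Each factor is at most one and decreases with $\omega(T_y)$. So attaching subtrees or frozen occupied neighbours at even depth lowers $\omega$, while attaching them at odd depth raises it.

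Now let $T$ be a random strong tree. Its truncations at even depth have strong roots, and so do its sufficiently deep truncations at odd depth. By (9), the ratios (8) increase along even depths to a limit $X(T)$, and decrease along odd depths to a limit $\bar X(T)\ge X(T)$. This defines the variable $X$ of section 2. Classes are determined by finite certificates, so (8) passes to the limit:

$$X=\prod_y\Big(1+\frac{X(T_y')}{\bar X(T_y'')}\Big),\qquad \bar X=\prod_y\Big(1+\frac{\bar X(T_y')}{X(T_y'')}\Big). \tag{10}$$

Suppose $c<e$. Since $\bar X\le\prod_y2\bar X(T'_y)$, the variable $\log_2\bar X$ is bounded by the total size of a subcritical Poisson($m$) branching process. It has an exponential moment, so $s(c)>0$. Take logarithms in (10) and subtract expectations. The terms $\mathbb E\ln(X_1+\bar X_2)$ cancel, leaving
$$\mathbb E\ln(\bar X/X)=m\,\mathbb E\ln(\bar X/X).$$
Thus $\bar X=X$, which proves (4). A uniqueness result of this kind for random 2-SAT is due to [13].

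### 3.2. Proof of Proposition 3

For any $c\le e$, let $R=X_1/\bar X_2$, computed on two independent trees, and let $\varphi(s)=\mathbb ER^s$. Define $A(s)$ as in (6). Suppose $\mathbb EX^s<\infty$. Applying the exponential formula for Poisson products to (10) gives
$$\ln\varphi(s)=m\,\mathbb E\big[(1+R)^s+(1+1/R)^{-s}-2\big].$$
The product of the two powers is $R^s$, so the expectation equals $\varphi(s)-1+A(s)$. Therefore

$$A(s)=f(\varphi(s)),\qquad f(\varphi)=1-\varphi+m^{-1}\ln\varphi . \tag{11}$$

The maximum of $f$ is $D$, attained only at $\varphi=1/m$. Since $\mathbb P(R=1)\ge e^{-2m}$,
$$D\ge A(s)\ge e^{-2m}(2^s+2^{-s}-2)\ge e^{-2m}(s\ln2)^2 .$$
This proves the upper bound in (5), and $s(e)=0$.

Let $c<e$. The function $A$ is strictly increasing where it is finite, so $A<D$ on $[0,s(c))$. The continuous function $\varphi$ starts at $1$, and by (11) it stays below $1/m$ on that interval. As $\varphi(s)=\mathbb E\cosh(s\ln R)$, monotone convergence extends (11) to $s=s(c)$.

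The integrand in (6) is $O(1+R^{{\rm Re}\,s-1})$, so $A$ is analytic near $s(c)$. If $\varphi(s(c))<1/m$, inverting $f$ would continue $\varphi$ analytically through $s(c)$. The same would then hold for $\mathbb E[R^s;R\ge1]$. This contradicts Landau's theorem that the Laplace transform of a positive measure is singular at its abscissa of convergence [14]. So $\varphi(s(c))=1/m$, and (6) follows.

For $s\le1$ the integrand in (6) is at most $(sR)(s/R)=s^2$. This gives the lower bound in (5). As $c\uparrow e$, we have $\sqrt D\sim(e-c)/(\sqrt2\,e)$.

Finally, take $s=\frac12$ and average the integrand over $R$ and $1/R$. The result is $wu/(1+u)^2$, where
$$w=\frac{\sqrt R}{1+R},\qquad u=\frac{1+\sqrt R}{\sqrt{1+R}}\in[1,\sqrt2].$$
By Jensen's inequality, $A(\frac12)\ge0.24\,\mathbb Ew\ge0.12/\varphi(\frac12)$. If $s(c)>\frac12$, this forces $D>0.12\,m$. But $c\ge2$ gives $m>0.72$ and $D<0.07$. ∎

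## 4. Lower bound for arbitrary schedules

### 4.1. Dynamics on trees

Every flip changes $H$ by at least $b$ in absolute value. Downhill flips have rate at least $\frac12$. An uphill flip of cost $\Delta$ has rate between $\frac12e^{-\beta\Delta}$ and $e^{-\beta\Delta}$. We write $v(t)=e^{-b\beta(t)}$, and call $\int v\,dt$ the *slide time* of an interval.

**Lemma 4.** *Let the rooted tree $T$ be a subgraph of $G$. Let $\xi$ be the dynamics on $T$ alone, with the same clocks, marks and initial values as $\eta$. If all edges of $G$ at odd-depth vertices lie in $T$, then $\eta_t\le\xi_t$ at the root. If this holds instead for the even-depth vertices, then $\eta_t\ge\xi_t$ at the root.*

*Proof.* In the first case, every ring preserves the inequalities $\eta\le\xi$ at even depth and $\eta\ge\xi$ at odd depth. In the second case they are reversed. ∎

A *slide* moves an occupation along an edge, from one independent set to another. It can be performed as an uphill flip of cost $b$ followed by a downhill flip. The next lemma is leaf removal [2], read as a sequence of moves.

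**Lemma 5.** *A forest with $n$ vertices has a maximum independent set that can be reached from every independent set by at most $n$ slides and additions.*

*Proof.* Take a vertex of degree at most one. Occupy it, if necessary by an addition or a slide. Delete it and its neighbour, if it has one, and repeat. The final set does not depend on the start, and no move reduces the size. ∎

**Lemma 6.** *There is a constant $K$ for which $\Theta_n=e^{Kn^3}$ has the following property. Consider a tree with at most $n$ vertices, and an interval of slide time at least $\Theta_n$ on which $v\le\Theta_n^{-2}$. From any starting state, the final law is within total variation $4^{-n}$ of the uniform law on maximum independent sets.*

The proof is in appendix A. It requires no regularity of the schedule.

### 4.2. A single trap

Fix $\varepsilon>0$. For large $\tau$, take
$$n=\lceil(\ln\ln\tau)^3\rceil,\qquad (\ln\ln\tau)^2\le h\le2(\ln\ln\tau)^2,\qquad k=\lceil(\gamma+\varepsilon)h^{-1}\ln\tau\rceil,\qquad k'=\lceil\sqrt{\ln\tau}\rceil .$$

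A *trap* is a tree whose root $o$ carries two kinds of branches:

- $k'$ *pegs*, each a path with two vertices;
- $k$ *heavy branches* with at most $n$ vertices each, whose top vertex is vacant in a fraction at most $e^{-h}$ of the maximum independent sets of the branch.

The pegs block the root while the heavy branches relax. The heavy branches then block it for the rest of the run.

**Proposition 7.** *For the dynamics $\xi$ on a trap, $\mathbb P(\xi_{t_*}(o)=0)\ge\tau^{-o(1)}$, uniformly over traps, schedules and $t_*\le\tau$.*

*Proof.* Define $\beta_0$ by $e^{-b\beta_0}=\Theta_n^{-2}$, and call a time *hot* if $\beta(t)<\beta_0$. Let $\delta$ be the reciprocal of the size of the trap. Both $e^{-\beta_0}$ and $\delta$ are $\tau^{-o(1)}$.

Fix one peg, with top vertex $p$ and leaf $l$. Call a state *seeded* if $p$ is occupied and $o,l$ are vacant. Let $t_1\ge0$ be the earliest time such that $[t_1,t_*]$ has hot measure at most $\delta$ and slide time at most $\tau^\gamma$.

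*Step 1: a seeded state occurs in $[t_1,t_*]$ with probability at least $\tau^{-o(1)}$.* If $t_1=0$, the initial state is seeded with constant probability. Otherwise one of the two constraints is tight.

Suppose the hot measure equals $\delta$. With probability at least $\delta e^{-2\beta_0}/C$, the clock of $p$ rings during the first half of the hot time with a mark below $\frac12e^{-2\beta_0}$. This occupies $p$ whatever its neighbours are. With probability at least $\delta^2/C$, during the next $\delta/2$ time units $p$ does not ring, while $o$ and $l$ each ring once with marks above $\frac12$. The state is then seeded.

Suppose instead that the slide time equals $\tau^\gamma$. Cut $[t_1,t_*]$ into unit windows with slide times $w_j\le1$. Split window $j$ into two parts of equal slide time. Consider the event that the clocks of $o,p,l$ ring exactly three times in windows $j$ and $j+1$, as follows.

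1. In the first part, $o$ rings with a mark that vacates it whatever its neighbours are.
2. If $b=1-\lambda$, then $p$ rings in the second part with a mark that occupies it against one occupied neighbour. In window $j+1$, $l$ rings with a mark above $\frac12$.
3. Otherwise $b=\lambda$, and $l$ rings in the second part with a mark that always vacates it. In window $j+1$, $p$ rings with a mark below $\frac12$.

This event produces a seeded state from any state. The first two required rings have rates at least $\frac12v^{\lambda/b}$ and $\frac12v$. Since $\lambda/b\ge1$, Jensen's inequality shows that the event has probability at least $w_j^{1+\lambda/b}/C$.

Discard the last two windows, and keep the parity of $j$ with the larger total slide time. The remaining events are independent. By Hölder's inequality,
$$\sum_jw_j^{1+\lambda/b}\ge\tau^{-\lambda/b}(\tau^\gamma/3)^{1+\lambda/b}=3^{-1-\lambda/b}.$$
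So one of them occurs with probability bounded away from zero. This calculation determines $\gamma$.

*Step 2: from a seeded state at any time in $[t_1,t_*]$, the root stays vacant until $t_*$ with probability at least $1/C$.* With probability at least $e^{-1}$, no clock of the trap rings at a remaining hot time. Condition on this event and excise the hot times.

Now hold $o$ vacant, so that the branches evolve independently. Call a ring of $o$ *successful* if it would have occupied $o$. The held process agrees with $\xi$ until the first successful ring.

Consider $j$ branches during an interval of slide time $\Theta$. Suppose that at all times each top vertex is vacant with probability at most $q$. We claim that

$$\mathbb P(\text{a successful ring occurs})\le Cjn^2(1+\Theta)(q+e^{-\beta_0})^{j-1}. \tag{12}$$

Let $J$ count the occupied top vertices. When $J\ge1$, a ring succeeds with probability at most $ve^{-\beta_0(J-1)}$. The expected number of such successes is at most $j\Theta(q+e^{-\beta_0})^{j-1}$.

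It remains to bound the probability that $J$ ever vanishes. A branch makes at most $n\Theta$ uphill flips on average, each of cost at most $n$. Each downhill flip gains at least $b$, and the energy has range at most $2n$. So a branch makes at most $Cn^2(1+\Theta)$ flips on average. By independence, $J$ vanishes with probability at most $q^j+Cjn^2(1+\Theta)q^{j-1}$. This proves (12).

Divide the remaining run into three phases according to elapsed slide time.

- Up to $\Theta_2$, each of the three flips that would destroy the seeded state has rate at most $v$. None occurs with probability at least $e^{-3\Theta_2}$, a constant.
- Between $\Theta_2$ and $\Theta_n$, apply Lemma 6 and (12) to the pegs, with $q=9/16$. Since $\ln\Theta_n=o(k')$, the bound is $o(1)$.
- After $\Theta_n$, apply them to the heavy branches, with $q=2e^{-h}$ and $\Theta\le\tau^\gamma$. The bound is $\tau^{-\varepsilon+o(1)}$.

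The survival probability is thus at least $e^{-1}(e^{-3\Theta_2}-o(1))$. The strong Markov property combines the two steps. ∎

### 4.3. Counting traps: proof of Theorem 1

Choose $s'>s(c)$ and $\varepsilon>0$ with $\kappa_1:=(\gamma+\varepsilon)(s'+\varepsilon)<\kappa$.

A *pattern* is a finite ordered tree in which some leaves are declared open and all other vertices closed. Its *weight* is the product, over closed vertices, of the Poisson($c$) probability of their number of children. A *copy* in $G$ is an embedding in which the closed vertices have no further edges.

Since $s'>s(c)$, there are arbitrarily large $h_0$ with $\mathbb P(X>e^{h_0})\ge e^{-s'h_0}$. The root degree exceeds $h_0$ with superexponentially small probability. Also, $X$ is the increasing limit over truncations at even depth. So for a large such $h_0$ we can fix a depth $2d$ and a finite family $\mathcal P$ of patterns, open exactly at depth $2d$, such that:

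- the total weight of $\mathcal P$ is at least $(W/2c)e^{-s'h_0}$;
- each $P\in\mathcal P$ has root degree at most $h_0$, a root certificate made of closed vertices, and $X(P)\ge e^{h_0}$.

Put $j=\lceil(\ln\ln\tau)^2/h_0\rceil$ and $h=jh_0$. Take $P_1,\dots,P_j\in\mathcal P$, with roots $a_1,\dots,a_j$. Join them along a path $y_1a_1y_2a_2\cdots y_ja_j$. Here each $y_i$ is a new closed vertex with the single child $a_i$, and $y_{i+1}$ is inserted as the first child of $a_i$.

By (8), the tree below $a_1$ has $X\ge\prod_iX(P_i)\ge e^h$. The vertex $y_1$ is vacant in a fraction $1/(1+X)$ of the maximum independent sets of the chain. The chain has $O(j)\le n$ vertices, so it is a heavy branch. If $h_0$ was chosen large, the total weight of these chains is at least
$$\Big(\frac W{2c}\,e^{-s'h_0}\cdot ce^{-c}\cdot\frac c{h_0+1}\Big)^j\ge e^{-(s'+\varepsilon)h}.$$

Attach $k$ chains and $k'$ closed pegs to a closed root. The root and the pegs contribute a factor $\tau^{-o(1)}$, because $(k+k')\ln(k+k')=o(\ln\tau)$. We obtain a family of traps with total weight at least $\tau^{-\kappa_1-o(1)}$ and sizes at most $Q=(\ln\tau)^2$. In each of them the odd-depth vertices are closed, and the root has a closed certificate.

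To find disjoint copies, perform $\lfloor N/Q^3\rfloor$ trials. Each trial starts at an untouched vertex and reveals the edges of the vertices that must be closed, ordering children by label. It stops when the pattern fails or more than $Q$ vertices have been touched.

At most $2N/Q^2$ vertices are ever touched. Given the past, a vertex therefore has exactly $i$ new children and no further edges with probability at least $(1-O(Q^{-2}))^{i+1}e^{-c}c^i/i!$, for $i\le Q$. Distinct patterns are exclusive outcomes. So each trial succeeds with conditional probability at least half the total weight. Since $\tau\le N^{1/\kappa}$, a Chernoff bound shows that $G$ contains $N\tau^{-\kappa_1-o(1)}$ disjoint traps with probability tending to one.

Fix such a graph, a schedule and a time $t\le\tau$. The comparison processes of Lemma 4 on different traps are independent. By Proposition 7, the number of vacant roots dominates a sum of independent Bernoulli variables with mean at least $N\tau^{-\kappa_1-o(1)}$. For large $\tau_0$, this number is below $N\tau^{-\kappa}$ with probability at most $\exp(-N^{1/C})$.

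Take a union bound over a time grid of mesh $N^{-3}/\tau$. With probability $1-O(1/N)$ no grid cell contains two rings, so the grid sees every visited state.

Finally, take a maximum independent set of $G[\eta_t]$ and perform an exchange in each trap with a vacant root. This shows that $\alpha(G)-\alpha(G[\eta_t])$ is at least the number of vacant roots. ∎

## 5. A matching schedule

Throughout this section $c<e$ and $\beta=\ln\tau/(\lambda+b)$. Then $z=\tau^\gamma$ and $e^{\beta b}/\tau=1/z$. Zero-temperature flips never increase $r$. It therefore suffices to bound the mean residual under the law $\mu$ of the constant-temperature dynamics, averaged over $t\in[0,\tau]$.

### 5.1. Local equilibrium

We use the free energy method of Holley [15], in a quantitative form close to [16]. Consider the dynamics on any finite graph $\Gamma$, with Gibbs measure $\pi$ and flip rates $w_i$. Write $\eta^i$ for $\eta$ flipped at $i$, and define
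$$d_i=e^{\beta b}\sum_\eta\Big(\sqrt{\mu(\eta)w_i(\eta)}-\sqrt{\mu(\eta^i)w_i(\eta^i)}\Big)^2,\qquad d(B)=\sum_{i\in B}d_i .$$

The inequality $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$ shows that the relative entropy with respect to $\pi$ decreases at rate at least $2e^{-\beta b}\sum_id_i$, with $d_i$ evaluated at the current law. The initial relative entropy is at most $C\beta|\Gamma|$, where $|\Gamma|$ counts vertices and edges. Since $d_i$ is convex in $\mu$,

$$\sum_id_i\le C\beta|\Gamma|/z . \tag{13}$$

**Lemma 8.** *Let $B$ induce a forest. Suppose that events $\mathcal A,\mathcal A'$ satisfy $\pi(\mathcal A|\eta_{B^c})\le\rho\,\pi(\mathcal A'|\eta_{B^c})$ for all boundary states, with $\rho\le2$. Then for every $\varepsilon>0$,*
$$\mu(\mathcal A)\le(1+\varepsilon)\rho\,\mu(\mathcal A')+C_{|B|,\varepsilon}\,d(B).$$

*Proof.* Fix the boundary state. From any state of $B$, first vacate occupied vertices that have an occupied neighbour, one at a time. Then apply Lemma 5 to the vertices with no occupied neighbour outside $B$. This path ends in a fixed state, and it never rises more than $b$ above its starting energy.

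Each step of the path thus carries an equilibrium flux at least $\frac12e^{-\beta b}$ times the Gibbs weight of the start. Let $g=\sqrt{\mu/\pi}$ and $\bar g=\pi(g|\eta_{B^c})$. Cauchy–Schwarz along the paths, as in [17], gives $\|g-\bar g\|^2\le C_{|B|}d(B)$ in $L^2(\pi)$. Since $\|\bar g1_{\mathcal A}\|\le\sqrt\rho\,\|\bar g1_{\mathcal A'}\|$, we get
$$\sqrt{\mu(\mathcal A)}\le\sqrt{\rho\,\mu(\mathcal A')}+3\|g-\bar g\|.$$
Squaring proves the lemma. ∎

### 5.2. Cavity recursion with errors

Fix a small $\varepsilon$ and a large $L$. Call a strong vertex *small* if it has a certificate with at most $L$ vertices, and *large* otherwise. For a tree $T$, let $T^L$ be its deepest truncation at an even depth $\le L$ that has at most $L$ vertices.

Let $T$ be a random strong tree with root $a$. To each child $y$ of $a$ we assign a block $B_y$ of at most $2L+1$ vertices.

- (i) If $y$ has class 1, put $B_y=(T_y'')^L\cup\{y'\}$ and $q_y=1/X((T''_y)^L)$.
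- (ii) If $y$ has class 2 and has a large child, choose a strong child $y'$ such that some other child is large. Let $T_y'$ be the subtree of $y'$. Put $B_y=\{y,y'\}$ and $q_y=1$.
- (iii) Otherwise, let $B_y$ consist of $y$ and certificates, of at most $L$ vertices each, for two small children.

Define recursively the *region* $\Lambda(T)$ as the union of $\{a\}$, the blocks $B_y$, and the regions $\Lambda(T'_y)$ from cases (i) and (ii). Every even-depth vertex of the region keeps all its children.

In cases (i) and (ii), put $R_y=(1+\varepsilon)q_yY(T'_y)$ and $M_y=(1+\varepsilon)M(T'_y)$. In case (iii), put $R_y=\varepsilon$ and $M_y=1$. Order the children by decreasing $M_y$, and set

$$Y(T)=\prod_y(1+R_y),\qquad M(T)=\max\Big\{Y(T),\ \max_yM_y\prod_{x\text{ before }y}(1+R_x)\Big\}. \tag{14}$$

**Lemma 9.** *Let $0<\sigma<\min(s(c),1)$. For small enough $\varepsilon$ and large enough $L$, the region is almost surely finite and $\mathbb EM^\sigma<\infty$.*

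This is proved in appendix B.

**Lemma 10.** *Let $\Gamma$ contain $\Lambda=\Lambda(T)$ as an induced subtree. Suppose that no even-depth vertex other than $a$ has a neighbour outside $\Lambda$. Let $\mathcal F\subset\{\eta_a=0\}$ be an event that does not depend on $\Lambda\setminus\{a\}$. For $\beta$ large in terms of $L$, $\varepsilon$ and $\lambda$,*
$$\mu(\mathcal F)\le Y\,\mu(\mathcal F,\text{ all children of $a$ vacant})+C_0M\,d(\Lambda\setminus\{a\}),$$
*where $C_0$ does not depend on $T$ or $\Gamma$.*

*Proof.* We use induction on the size of the region. Let $\Lambda_y$ consist of a child $y$ and its descendants in $\Lambda$. Let $\mathcal F'\subset\{\eta_a=0\}$ not depend on $\Lambda_y$. We claim that

$$\mu(\mathcal F',\eta_y=1)\le R_y\,\mu(\mathcal F',\eta_y=0)+C_0M_y\,d(\Lambda_y). \tag{15}$$

In case (iii), $y$ is vacant in every ground state of $B_y$, for every boundary state. Indeed, vacating $y$ and performing two exchanges would otherwise gain a vertex. Lemma 8 then gives (15).

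In cases (i) and (ii), choose $\varepsilon'$ with $(1+\varepsilon')^3=1+\varepsilon$, and take three steps.

1. Lemma 8 on $\{y'\}$, with $\rho=e^{-\beta(1-\lambda)}$, bounds the left side of (15) by $(1+\varepsilon')\mu(\mathcal F',\eta_y=1,\eta_{y'}=0)+Cd_{y'}$.
2. The induction hypothesis for $T_y'$ bounds the last probability by $Y(T'_y)\mu(\mathcal A)+C_0M(T'_y)\,d(\Lambda_y\setminus B_y)$. Here $\mathcal A$ additionally requires all children of $y'$ to be vacant.
3. When $a$ and the children of $y'$ are vacant, the conditional Gibbs odds in $B_y$ of $\{\eta_y=1,\eta_{y'}=0\}$ against $\{\eta_y=0\}$ equal $\omega/(1+z)$. Here $\omega$ is the odds of $y$ in $B_y\setminus\{y'\}$. The boundary acts only at even distance from $y$, so (9) gives $\omega\le(1+\varepsilon')zq_y$. Lemma 8 yields $\mu(\mathcal A)\le(1+\varepsilon')^2q_y\,\mu(\mathcal F',\eta_y=0)+Cd(B_y)$.

Since $1\le Y\le M$, these steps give (15) with $C_0=2C$.

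Now apply (15) to the children in the order used in (14), each time adding to $\mathcal F'$ the vacancy of the earlier children. The error from $y$ is multiplied by $\prod_{x\text{ before }y}(1+R_x)$, and the sets $\Lambda_y$ are disjoint. ∎

A vertex with no occupied neighbour has Gibbs odds $1/z$ of being vacant. One more application of Lemma 8 therefore gives

$$\mu\big(a\text{ and its neighbours outside }\Lambda\text{ are vacant}\big)\le CM\big(z^{-1}+d(\Lambda)\big). \tag{16}$$

### 5.3. Proof of Theorem 2

Fix $0<\sigma<\min(s(c),\frac12)$ with $\gamma\sigma>\kappa$, and take $\varepsilon,L$ as in Lemma 9.

In the Poisson tree, say that $j$ *supports* its neighbour $i$ if $j$ is strong in its own component after the edge $ij$ is cut. Equivalently, no neighbour other than $i$ supports $j$. There are three kinds of vertices:

- *unsupported* vertices, of density $W/c$;
- vertices with exactly one supporter, which form mutually supporting *pairs*, with $W^2/2c$ pairs per vertex;
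- vertices with two or more supporters, each of which is unsupported.

Every neighbour of an unsupported vertex is of the third kind. Each unsupported vertex has a region. So does each paired vertex, once the edge to its partner is cut.

These objects are almost surely determined by finite neighbourhoods. Since $\tau$ is fixed as $N\to\infty$, local convergence transfers them to $G$, apart from $o(N)$ vertices and edges.

Let $U$ be the number of vacant unsupported vertices plus the number of entirely vacant pairs. Let $V$ be the number of uncovered edges that are not pairs. By (3), $\mathbb E\alpha(G)$ equals the expected number of unsupported vertices and pairs, up to $o(N)$. A pair contributes $1-\eta_i-\eta_j+\eta_i\eta_j=(1-\eta_i)(1-\eta_j)$ to (2). Hence

$$\mathbb E\,\mu(r)\le\mathbb E\,\mu(U+V)/N+o(1). \tag{17}$$

Put $u=\tau^{\varepsilon''}$, with $\varepsilon''>0$ small. By appendix C, we may discard vertices and edges of expected density $O(1/\tau)$ so that the following holds for those retained. Each region has at most $u$ vertices, and each vertex lies in at most $u$ regions. Every vertex within distance two of a retained vertex has at most $u$ vertices within distance two of itself.

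*Unsupported vertices.* Lemma 4 lets us replace $G$ by the region $\Lambda$ itself. Equations (13) and (16), with $\Gamma=\Lambda$, bound the vacancy probability by $\min(1,C\beta uM/z)$. By Lemma 9, its expectation is at most $C\beta uz^{-\sigma}$.

*Pairs.* The vacancy of a pair is not a monotone event, so here we take $\Gamma=G$. The two sides of a pair are independent random strong trees. The density of pairs with $M>\sqrt z$ on both sides is therefore at most $Cz^{-\sigma}$. For every other retained pair, apply (16) on a side with $M\le\sqrt z$. By (13), these pairs contribute at most
$$C\sqrt z\,\Big(\frac Nz+u\,\mathbb E\sum_id_i\Big)\le C\beta uNz^{-1/2}.$$
Altogether, $\mathbb E\,\mu(U)\le C\beta uNz^{-\sigma}+o(N)$.

*Other uncovered edges.* Suppose an endpoint $i$ is of the third kind, and let $j$ be one of its supporters. Lemma 8 on $\{j\}$ gives
$$\mu(\eta_i=1)\le3\mu(\eta_j=0)+Cd_j.$$
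Otherwise the edge joins two paired vertices $i,i'$, and the partner $j$ of $i$ differs from $i'$. Lemma 8 on $\{i\}$, applied separately for $\eta_j=0$ and $\eta_j=1$, gives
$$\mu(\eta_i=\eta_{i'}=1)\le2\mu(\eta_i=\eta_j=0)+2e^{-\beta(2-\lambda)}+Cd_i .$$
Each vertex or pair is used by $O(u)$ retained edges, and $e^{-\beta(2-\lambda)}\le1/z$.

Substituting in (17) gives $\limsup_N\mathbb E\,\mu(r)\le C\beta u^2\tau^{-\gamma\sigma}$. This is below $\tau^{-\kappa}$ for small $\varepsilon''$ and large $\tau$. ∎

## 6. Discussion

For $c<e$, the gap observed in [4] can be made arbitrarily small in a number of sweeps that does not grow with $N$. Closing it exactly takes at least a power of $N$, which confirms the divergence suggested there.

For $2\le c<e$, elaborate schedules cannot improve the exponent attained by one well-chosen temperature. That exponent can be small. At $c=2.5$, one of the values simulated in [4], the bounds (5) give $0.06<s(c)<0.23$. Asymptotically, each further decade of accuracy then costs more than four decades of running time.

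The obstruction is entropic, since by Lemma 5 the energy barriers on trees never exceed $b$. The traps have size of order $\ln\tau$ and density $\tau^{-\gamma s(c)+o(1)}$. Their exponent reaches zero at the point where replica symmetry breaks.

Our two bounds do not match when $s(c)>\frac12$, which can happen only for $c<2$. We have not treated $c>e$, the boundary value $\lambda=1$, or schedules that react to the trajectory.

## Appendix A. Relaxation of a small tree

We prove Lemma 6. It suffices to consider the last stretch of slide time exactly $\Theta_n$. Put $v_0=\Theta_n^{-2}$.

*Reaching a ground state.* From any state, descend to a maximal independent set. If it is not maximum, follow the slides of Lemma 5 until an addition becomes possible, then descend again and repeat. This reaches a ground state in at most $5n^2$ flips. Each flip is either downhill, or has cost $b$ and starts from a local minimum.

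A prescribed downhill flip has rate at least $\frac12$, out of a total rate at most $n$. At a local minimum, the prescribed flip has rate at least $v/2$, out of a total at most $nv$. In either case it is the next flip, and occurs within unit slide time, with probability at least $1/(4n)$. For large $K$, a ground state is therefore reached within slide time $\Theta_n/2$, except with probability $4^{-n}/3$.

*Mixing among ground states.* Call a state *excited* if it arises from a ground state by one flip of cost $\lambda$ or $1-\lambda$. Kill the process at any other uphill flip from a ground state, and at any uphill flip from an excited state.

Excited states are entered at rate at most $nv_0$ and left at rate at least $\frac12$. They thus carry mass at most $2nv_0$. The other uphill flips from ground states cost at least $2-\lambda\ge2b$. So mass is killed at rate at most $3n^2v_0v$.

An excited state has one or two downhill flips. They have equal rates and lead to ground states. To see this after a removal, note that two freed neighbours would be non-adjacent and would give a larger independent set. Each slide between ground states passes through exactly two excited states, one of each cost.

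Let $\nu_t$ be the law of the killed process, with each excited state replaced by a uniformly chosen downhill neighbour. Downhill flips do not change $\nu_t$. Let $\mathcal Q$ be the generator that performs each slide at rate one. Then
$$\Big\|\frac{d\nu_t}{dt}-g(t)\,\nu_t\mathcal Q\Big\|_1\le Cn^2v_0v,\qquad g=\frac12\Big(\frac1{1+e^{\beta\lambda}}+\frac1{1+e^{\beta(1-\lambda)}}\Big)\in\Big[\frac v4,v\Big].$$

By Duhamel's formula, the true final law is within $Cn^2/\Theta_n$ of the $\mathcal Q$-chain run for a time at least $\Theta_n/8$. This chain is symmetric, has at most $2^n$ states, and is irreducible by Lemma 5. Its spectral gap is therefore at least $4^{-n}$. Taking $K$ large completes the proof. ∎

## Appendix B. Moments of the recursion

We prove Lemma 9. Let $\zeta=c\,\mathbb P(\text{large}\mid\text{strong})$, which tends to zero as $L\to\infty$. Counting ordered pairs of strong children shows that the trees $T'_y$ of case (ii) form a Poisson process whose intensity is at most $\zeta$ times the law of a random strong tree. Generation $j$ of the recursion thus has expected size at most $(m+\zeta)^j$. For large $L$ the region is almost surely finite.

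*The moment of $Y$.* Start with $Y_0=X$, and obtain $Y_{j+1}$ from $Y_j$ by the recursion for $Y$. Then $Y_j\ge X$, and almost surely $Y_j=Y$ for large $j$. Put $\rho_j=\mathbb EY_j^\sigma/\mathbb EX^\sigma$.

For $x'\ge x\ge0$, concavity gives $(1+x')^\sigma-(1+x)^\sigma\le x'^\sigma-x^\sigma$. Comparing the Poisson exponential formulas for $Y_{j+1}$ and $X$, we obtain
$$\ln\rho_{j+1}\le m\,\mathbb EX^\sigma\Big[(1+\varepsilon)\rho_j\,\mathbb EX(T^L)^{-\sigma}-\mathbb EX^{-\sigma}\Big]+2\zeta\rho_j\,\mathbb EX^\sigma+c\varepsilon .$$

As $\varepsilon\to0$ and $L\to\infty$, the right side tends to $m\varphi(\sigma)(\rho_j-1)$, uniformly for bounded $\rho_j$. Proposition 3 gives $m\varphi(\sigma)<1$. So there is a $\bar\rho>1$ with $m\varphi(\sigma)(\bar\rho-1)<\ln\bar\rho$. For suitable $\varepsilon$ and $L$, induction gives $\rho_j\le\bar\rho$ for all $j$. Fatou's lemma gives $\mathbb EY^\sigma<\infty$.

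*The moment of $M$.* From (14),
$$M^\sigma\le Y^\sigma+\sum_yM_y^\sigma\prod_{x\text{ before }y}(1+R_x)^\sigma .$$
By the Mecke formula, the siblings of $y$ are distributed as the children of an independent random strong tree. The product equals one unless some sibling has $M_x\ge M_y$. Given $M_y=t$, its mean is thus at most $1+\chi(t)$, where
$$\chi(t)=\mathbb E\big[Y^\sigma;\ \max_xM_x\ge t\big]\to0\qquad(t\to\infty).$$

Choose the parameters and $t_0$ so that $\theta=(m+\zeta)(1+\varepsilon)(1+\chi(t_0))<1$. The terms with $M_y\le t_0$ contribute a constant. For every cutoff $K'$, we obtain
$$\mathbb E\min(M,K')^\sigma\le C+\theta\,\mathbb E\min(M,K')^\sigma .$$
Rearranging and letting $K'\to\infty$ completes the proof. ∎

## Appendix C. Overlap of regions

In the Poisson tree, call a path *passable* at an interior vertex if that vertex has no supporter off the path, or has a large supporter off the path. Write $i\sim j$ if the path from $i$ to $j$ is passable at all vertices further than $L+2$ from both ends. This relation is symmetric. Let $O_i=\#\{j:j\sim i\}$.

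By construction, every vertex of a region is related to its root. Any two vertices within distance two are also related.

We claim that all moments of $O_i$ are finite when $W+\zeta<1$, which we may assume. To bound the $k$-th moment, sum over the subtrees spanned by $i$ and $k$ related vertices. The number of possible shapes with $j$ edges is polynomial in $j$. In each shape, all but a bounded number of vertices have degree two and must be passable.

These conditions concern disjoint subtrees hanging off the shape. Each has probability at most $e^{-W}+\zeta/c=(W+\zeta)/c$. By the Mecke formula, each shape contributes at most $C_{k,L}(W+\zeta)^j$. The sum over $j$ converges, which proves the claim.

Now discard every vertex related to some $i$ with $O_i>u$. The density of discarded vertices is at most $\mathbb E[O_i;O_i>u]$, which decays faster than every power of $\tau$. By Cauchy–Schwarz, so does the density of their edges. The retained vertices have the properties used in section 5.3. ∎
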